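\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{assumptionA}{Assumption A1}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\bf A short proof of asymptotic normality for the distance covariance test of mutual independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Yao, Zhang and Shao that the standardized sum of pairwise squared sample distance covariances is asymptotically normal under mutual independence. We keep their assumption unchanged and place no further restriction on the dimension or the sample size. The statistic is written as a sum of inner products of independent isotropic vectors, one for each component. Its normal limit and the consistency of its variance estimator then follow from one elementary fourth moment bound, which involves at most two components at a time. Beyond standard inequalities and Slutsky's theorem, the only tool is the martingale central limit theorem. As by-products, we obtain a rate of convergence and show that finite second moments are not necessary.
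\end{abstract}

\section{Introduction}

Many multivariate procedures treat the components of a random vector as independent, and this often has to be checked when the components outnumber the observations. Let $W_1,\dots,W_n$ be independent copies of $W=(W^{(1)},\dots,W^{(p)})\in\R^p$. The hypothesis of interest is
\[
H_0:\ W^{(1)},\dots,W^{(p)}\ \mbox{are mutually independent}.
\]
An ${\cal L}_2$ type test of $H_0$ adds up a measure of dependence over all pairs of components. \citet{yao2018} chose the distance covariance of \citet{szekely2007}, which detects non-monotone dependence, and studied
\begin{equation}\label{eq:D}
D_n=\frac{\sqrt{\binom n2}}{S}\sum_{l<m}dCov_n^2(W^{(l)},W^{(m)}),
\qquad
S^2=\sum_{l<m}dCov^2(W^{(l)})\,dCov^2(W^{(m)}).
\end{equation}
Their main result is that $D_n$ and its studentized version $\hat D_n$ converge in distribution to $N(0,1)$ under $H_0$ and a weak condition on the first two moments, restated below as Assumption A1.

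Proofs of such results usually follow one of two lines. The first uses a martingale indexed by the observations. In this way \citet{yao2018} apply the Hoeffding decomposition to a U-statistic of order four, control the remainder, and treat the leading term by the method of \citet{hall1984}. That method requires bounds on three different fourth order functionals of the kernel, each a sum over eight component indices. \citet{gao2021} use the same filtration for the distance correlation between two high dimensional vectors.

The second line uses a martingale indexed by the components; see \citet{schott2005} for Pearson correlation, \citet{leung2018} for rank correlations and \citet{bucher2024} for empirical copulas. These works rely on Gaussian data or on ranks, whereas Assumption A1 allows unbounded components with different laws and only two moments. Also related are \citet{paindaveine2016}, who treat sums of inner products of uniform unit vectors, and \citet{li2024}, who prove normality for a different, scale invariant statistic built from distance correlations, using a martingale decomposition and a combinatorial moment method.

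We follow the second line, and our contribution can be summarized as follows. (1) We prove a fourth moment bound for two components that factorizes, and whose factors are exactly the summands in Assumption A1. It takes the place of the three functionals above. (2) The same bound gives the ratio consistency of the variance estimator in a few lines. (3) The kernel of order four and its Hoeffding decomposition are not needed, since the remainder has an exact variance given by the rank of a projection. Here we use the known fact that $\mathcal U$-centering is a projection [\citet{szekely2014}, \citet{zhu2020}, \citet{zhang2026}]. (4) The argument also yields a rate of convergence and a version of the theorem without second moments.

Our subject is the null theory, namely Theorems 3.1 and 3.2 and Corollary 3.1 of \citet{yao2018}. We do not revisit their results on power or on banded dependence.

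Section \ref{sec:pre} collects the facts on distance covariance and states the moment bound. Section \ref{sec:main} decomposes the statistic and states the limit theorems, and Section \ref{sec:con} concludes. Appendix \ref{app:main} completes the proof of the main result, and Appendix \ref{app:extra} proves the by-products. Throughout, $n\ge4$, the law of $W$ may depend on $(n,p)$, and limits are taken as $\min(n,p)\to\infty$. The letter $C$ denotes an absolute constant that may change from line to line.

\section{Preliminary: Distance Covariance as an Inner Product}
\label{sec:pre}

Suppose that each $W^{(l)}$ has a finite mean $\mu^{(l)}$, and write
\[
\tau_l=\E|W^{(l)}-\mu^{(l)}|,\qquad v_l=\var(W^{(l)}),\qquad \kappa_l=\tau_l^4+n^{-1}v_l^2 .
\]
With $a_l(x)=\E|x-W^{(l)}|$ and $\bar a_l=\E a_l(W^{(l)})$, the double centered distance is
\[
U_l(x,y)=|x-y|-a_l(x)-a_l(y)+\bar a_l .
\]
It is symmetric and satisfies $\E U_l(x,W^{(l)})=0$ for every $x$. The squared distance variance is
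\[
\sigma_l^2:=dCov^2(W^{(l)})=\E U_l(W_1^{(l)},W_2^{(l)})^2 ;
\]
see \citet{lyons2013} for this form of the definition under first moments.

For the sample version, let $A_{ij}=|W_i^{(l)}-W_j^{(l)}|$, $r_i=\sum_jA_{ij}$ and $r=\sum_ir_i$. The $\mathcal U$-centered distances of the $l$th component are
\[
\widetilde A_{ij}(l)=A_{ij}-\frac{r_i+r_j}{n-2}+\frac{r}{(n-1)(n-2)},\qquad i\ne j .
\]
Then
\[
dCov_n^2(W^{(l)},W^{(m)})=\frac1{n(n-3)}\sum_{i\ne j}\widetilde A_{ij}(l)\widetilde A_{ij}(m),
\]
and $dCov_n^2(W^{(l)})$ denotes the case $m=l$.

Set $N=\binom n2$ and $d=N-n=n(n-3)/2$. We represent the $l$th component by the vector
\[
Y_l=\big(U_l(W_i^{(l)},W_j^{(l)})\big)_{1\le i<j\le n}\in\R^N .
\]

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] The function $g_l=\sqrt{2a_l}$ satisfies $|U_l(x,y)|\le g_l(x)g_l(y)$, $\E g_l(W^{(l)})^2\le4\tau_l$ and $\E g_l(W^{(l)})^4\le8v_l$. In particular, $\sigma_l\le4\tau_l$.
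\item[(ii)] The vector $Y_l$ is centered and isotropic: $\E Y_l=0$ and $\E Y_lY_l^\top=\sigma_l^2I_N$.
\item[(iii)] There is a nonrandom orthogonal projection $P$ on $\R^N$, of rank $d$, such that for all $l$ and $m$, equal or not,
\[
dCov_n^2(W^{(l)},W^{(m)})=d^{-1}\,Y_l^\top PY_m .
\]
\end{enumerate}
\end{lemma}

These facts are known, and we prove them only to be self-contained. The envelope in (i) comes from the proof of Lemma 2.1 in \citet{lyons2013}. Part (ii) is the usual orthogonality property of a degenerate kernel. Part (iii) goes back to \citet{szekely2014} and \citet{zhu2020}. \citet{zhang2026} develops it in the present form, together with the covariance of $PY_l$ and exact variance formulas.

The next proposition is the one estimate that we need.

\begin{proposition}\label{prop:four}
Suppose that $H_0$ holds and that the variances $v_l$ are finite. Then, for $l\ne m$,
\[
\E|Y_l|^4\le CN^2\kappa_l
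\qquad\mbox{and}\qquad
\E(Y_l^\top Y_m)^4\le CN^2\kappa_l\kappa_m .
\]
\end{proposition}

\section{The Test Statistic}
\label{sec:main}

Assume $H_0$ from now on, so that $Y_1,\dots,Y_p$ are independent. Let $Q$ be a nonrandom orthogonal projection. The variables $Y_l^\top QY_m$, $l<m$, are centered. They are also uncorrelated, because some $Y_l$ occurs only once in the product of two different ones. By Lemma \ref{lem:basic}(ii), their variances are $\sigma_m^2\E|QY_l|^2=\sigma_l^2\sigma_m^2\operatorname{rank}Q$. Hence, for every $k\le p$,
\begin{equation}\label{eq:var}
\E\Big(\sum_{l<m\le k}Y_l^\top QY_m\Big)^2=\operatorname{rank}(Q)\sum_{l<m\le k}\sigma_l^2\sigma_m^2 .
\end{equation}
By Lemma \ref{lem:basic}(iii), the statistic (\ref{eq:D}) equals $D_n=(N/d)(D_{n,1}-R_n)$, where
\[
D_{n,1}=\frac1{S\sqrt N}\sum_{l<m}Y_l^\top Y_m,
\qquad
R_n=\frac1{S\sqrt N}\sum_{l<m}Y_l^\top(I_N-P)Y_m .
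\]
The projection $I_N-P$ has rank $n$, so (\ref{eq:var}) gives $\E R_n^2=n/N$. That is,
\begin{equation}\label{eq:dec}
D_n=\frac{n-1}{n-3}\,(D_{n,1}-R_n),\qquad \E R_n^2=\frac2{n-1}.
\end{equation}
The feasible statistic $\hat D_n$ is obtained from (\ref{eq:D}) on replacing $S^2$ by
\[
\hat S^2=\sum_{l<m}dCov_n^2(W^{(l)})\,dCov_n^2(W^{(m)}),
\]
with the convention that $\hat D_n=0$ if $\hat S=0$.

\subsection{Asymptotic analysis under the null}

The following assumption and three statements are those of \citet{yao2018}, with the same numbering.

\begin{assumptionA}
\[
\varepsilon_n:=\frac{\sum_{l=1}^p\kappa_l}{\big(\sum_{l=1}^p\sigma_l^2\big)^2}
=\frac{\sum_{l=1}^p\{\E|W^{(l)}-\mu^{(l)}|\}^4+n^{-1}\sum_{l=1}^p\var(W^{(l)})^2}{\{\sum_{l=1}^pdCov^2(W^{(l)})\}^2}\longrightarrow0 .
\]
\end{assumptionA}

\begin{thm}\label{thm:null}
If $H_0$ and Assumption A1 hold, then $D_n\stackrel d\to N(0,1)$.
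\end{thm}

\begin{thm}\label{thm:ratio}
If $H_0$ and Assumption A1 hold, then $\hat S^2/S^2\stackrel p\to1$.
\end{thm}

\begin{corollary}\label{cor:main}
If $H_0$ and Assumption A1 hold, then $\hat D_n\stackrel d\to N(0,1)$.
\end{corollary}

\begin{remark}
The order of the steps matters. Applied to the whole statistic, the envelope in Lemma \ref{lem:basic}(i) would produce $\sum_l\tau_l^2$, while Assumption A1 is a condition on $\sum_l\tau_l^4$. We therefore use isotropy first. It reduces every term with three distinct components to a moment of one component, with the exact weights $\sigma_l^2$. The envelope is applied only to the terms that remain.
\end{remark}

\subsection{Rate of convergence and first moment conditions}

The two results of this subsection are not used in the main proof. The first holds because all the estimates in that proof are non-asymptotic. Let $\Phi$ be the standard normal distribution function.

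\begin{proposition}\label{prop:rate}
If $H_0$ holds and $S>0$, then
\[
\sup_x|\Pr(D_n\le x)-\Phi(x)|\le C\big(\varepsilon_n^{1/5}+n^{-1/3}\big).
\]
\end{proposition}

\citet{yao2018} suggest that second moments may be necessary for their test. A truncation argument shows that they are not.

\begin{proposition}\label{prop:first}
Theorems \ref{thm:null} and \ref{thm:ratio} and Corollary \ref{cor:main} remain true if Assumption A1 is replaced by the following two conditions: $\liminf p^{-1}\sum_l\sigma_l^2>0$, and the variables $W^{(l)}-\mu^{(l)}$, taken over all $l$, $n$ and $p$, are uniformly integrable.
\end{proposition}

For example, the test has the correct asymptotic level whenever the components share a fixed non-degenerate law with a finite mean, whatever the relative growth of $n$ and $p$.

\section{Conclusion}
\label{sec:con}

Under mutual independence, the sum of pairwise squared sample distance covariances is a sum of inner products of independent isotropic vectors. Seen in this way, its null theory rests on the variance identity (\ref{eq:var}) and on Proposition \ref{prop:four}. The argument uses the independence of the components throughout. It would be useful to have an equally short treatment of local alternatives and of banded dependence, where that independence fails.

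\appendix

\section{Technical Details: The Main Result}
\label{app:main}

\subsection{Proof of Lemma \ref{lem:basic}}

(i) The triangle inequality gives $\big||x-y|-a_l(x)\big|\le a_l(y)$ and $0\le\bar a_l\le2a_l(y)$. Hence $|U_l(x,y)|\le2a_l(y)$. By symmetry also $|U_l(x,y)|\le2a_l(x)$, and we take the geometric mean of the two bounds. Moreover, $\E g_l^2=2\bar a_l\le4\tau_l$, and Jensen's inequality gives $\E g_l^4\le4\E(W_1^{(l)}-W_2^{(l)})^2=8v_l$. Finally, $\sigma_l^2\le(\E g_l^2)^2$.

(ii) Each entry of $Y_l$ has mean $0$ and variance $\sigma_l^2$. In a product of two different entries some observation occurs only once, and integrating it out gives $0$.

(iii) The subspace $L=\{(c_i+c_j)_{i<j}:c\in\R^n\}$ has dimension $n$. Its orthogonal complement consists of the symmetric arrays whose off-diagonal row sums vanish. Let $P$ be the projection onto $L^\perp$. We have $\widetilde A(l)\in L^\perp$, because
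\[
\sum_{j\ne i}\widetilde A_{ij}(l)=r_i-\frac{(n-2)r_i+r}{n-2}+\frac r{n-2}=0 .
\]
Both $\widetilde A(l)$ and $Y_l$ differ from $(A_{ij})_{i<j}$ by an element of $L$. Thus $\widetilde A(l)=PY_l$, and the formula follows. \qed

\subsection{Proof of Proposition \ref{prop:four}}

Let $h$ be a symmetric kernel with $\E h(w,W)=0$ and $|h(w,w')|\le g(w)g(w')$ for all $w,w'$, where $\E g^4:=\E g(W)^4<\infty$. For a pair $e=\{i,j\}$ with $i<j$, write $h_e=h(W_i,W_j)$. We claim that
\begin{equation}\label{eq:count}
\sum_{e_1,e_2,e_3,e_4}\big|\E\,h_{e_1}h_{e_2}h_{e_3}h_{e_4}\big|\le Cb^8,
\qquad\mbox{where}\quad b^4=(n\E g^2)^2+n\E g^4 .
\end{equation}
Note that $n\E g^k\le b^k$ for $k=2$ and $k=4$, and hence for $k=3$ by the Cauchy--Schwarz inequality. As is usual for moments of U-statistics, group the terms by the pattern of equalities among their eight indices. The number of patterns is at most an absolute constant. A term vanishes if some index occurs only once, and no index occurs more than four times. Each remaining pattern therefore has $q$ distinct indices, with multiplicities $k_1,\dots,k_q\in\{2,3,4\}$ that sum to $8$. It contains at most $n^q$ terms, so it contributes at most
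\[
\prod_{s=1}^q n\E g^{k_s}\le b^{k_1+\dots+k_q}=b^8 .
\]
This proves (\ref{eq:count}).

The left side of (\ref{eq:count}) bounds both $\E(\sum_eh_e^2)^2$ and $\E(\sum_eh_e)^4$. Taking $h=U_l$ and $g=g_l$, we get from Lemma \ref{lem:basic}(i) that
\[
\E|Y_l|^4\le Cn^4\big(\tau_l^2+n^{-1}v_l\big)^2\le CN^2\kappa_l .
\]
Since $W^{(l)}$ and $W^{(m)}$ are independent, we may also take $h=U_lU_m$ and $g=g_lg_m$. Then
\[
\E(Y_l^\top Y_m)^4\le Cn^4\big(\tau_l^2\tau_m^2+n^{-1}v_lv_m\big)^2\le CN^2\kappa_l\kappa_m ,
\]
where the last step is the Cauchy--Schwarz inequality in $\R^2$. \qed

\subsection{Proof of Theorem \ref{thm:null}}

We use the martingale central limit theorem in Lyapunov's form [\citet{brown1971}; \citet[Theorem 35.12]{billingsley1995}]. It states that if each row $(\xi_m,\mathcal F_m)$ of a triangular array is a martingale difference sequence, and
\[
V:=\sum_m\E(\xi_m^2\mid\mathcal F_{m-1})\stackrel p\to1,\qquad \sum_m\E\xi_m^4\to0,
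\]
then $\sum_m\xi_m\stackrel d\to N(0,1)$.

Multiplying $W$ by a positive constant changes none of $D_n$, $\hat S/S$ and $\varepsilon_n$. We may thus assume that $\sum_l\sigma_l^2=1$, so that $\sum_l\kappa_l=\varepsilon_n$. Since $\sigma_l^4\le4^4\kappa_l$,
\begin{equation}\label{eq:S}
0\le1-2S^2=\sum_l\sigma_l^4\le C\varepsilon_n .
\end{equation}
In particular, we may assume that $\varepsilon_n\le1$ and $S^2\ge1/4$. Put
\[
M_m=\sum_{l<m}Y_l,\qquad \xi_m=\frac{M_m^\top Y_m}{S\sqrt N},\qquad \mathcal F_m=\sigma(Y_1,\dots,Y_m).
\]
The $\xi_m$ are martingale differences with sum $D_{n,1}$. By (\ref{eq:dec}), it suffices to check the two conditions above.

\medskip\noindent\emph{Conditional variance.} By isotropy,
\[
S^2V=\sum_m\sigma_m^2\,\frac{|M_m|^2}N,\qquad \E V=1 .
\]
Expand $|M_m|^2=\sum_{l<m}|Y_l|^2+2\sum_{k<l<m}Y_k^\top Y_l$. The first sum has independent terms, and the second is covered by (\ref{eq:var}) with $Q=I_N$. Proposition \ref{prop:four} then gives
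\[
\var\Big(\frac{|M_m|^2}N\Big)\le\frac2{N^2}\sum_l\E|Y_l|^4+\frac{8S^2}N\le C(\varepsilon_n+N^{-1}).
\]
As $S^2V$ is a convex combination of the variables $|M_m|^2/N$, it follows that
\begin{equation}\label{eq:V}
\E(V-1)^2\le C(\varepsilon_n+N^{-1})\to0 .
\end{equation}

\medskip\noindent\emph{Fourth moments.} Given $Y_m$, the variables $Y_l^\top Y_m$, $l<m$, are independent and centered. Their conditional variances $\sigma_l^2|Y_m|^2$ sum to at most $|Y_m|^2$. Independent centered variables $\zeta_l$ satisfy $\E(\sum\zeta_l)^4\le3(\sum\E\zeta_l^2)^2+\sum\E\zeta_l^4$. Therefore, by Proposition \ref{prop:four},
\begin{equation}\label{eq:L}
\sum_m\E\xi_m^4\le\frac1{S^4N^2}\Big\{3\sum_m\E|Y_m|^4+\sum_{l<m}\E(Y_l^\top Y_m)^4\Big\}\le C(\varepsilon_n+\varepsilon_n^2)\to0 .
\end{equation}
This proves the theorem. \qed

\subsection{Proofs of Theorem \ref{thm:ratio} and Corollary \ref{cor:main}}
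\label{app:ratio}

Keep the normalization $\sum_l\sigma_l^2=1$. The variables $s_l=dCov_n^2(W^{(l)})=|PY_l|^2/d$ are independent, and $\E s_l=\sigma_l^2$ by Lemma \ref{lem:basic}. Since $|PY_l|\le|Y_l|$ and $N\le3d$, Proposition \ref{prop:four} gives $\sum_l\E s_l^2\le C\varepsilon_n$. Hence $\sum_ls_l\stackrel p\to1$ by Chebyshev's inequality, and $\sum_ls_l^2\stackrel p\to0$ by Markov's. Thus
\[
2\hat S^2=\Big(\sum_ls_l\Big)^2-\sum_ls_l^2\stackrel p\to1 .
\]
Together with (\ref{eq:S}), this proves Theorem \ref{thm:ratio}. The corollary follows by Slutsky's theorem. \qed

\section{Technical Details: The By-products}
\label{app:extra}

\subsection{Proof of Proposition \ref{prop:rate}}

The bound is trivial unless $\varepsilon_n$ is below a small absolute constant, and in that case the inequalities in (\ref{eq:V}) and (\ref{eq:L}) hold. For martingale differences with $\sum_m\E\xi_m^2=1$, the inequality of \citet{heyde1970} states that
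\[
\sup_x\Big|\Pr\Big(\sum_m\xi_m\le x\Big)-\Phi(x)\Big|\le C\Big\{\sum_m\E\xi_m^4+\E(V-1)^2\Big\}^{1/5}.
\]
So the Kolmogorov distance from $D_{n,1}$ to $N(0,1)$ is at most $C(\varepsilon_n^{1/5}+n^{-2/5})$. For any $t>0$, subtracting $R_n$ increases this distance by at most $t+t^{-2}\E R_n^2$, which is at most $Cn^{-1/3}$ for $t=n^{-1/3}$. The factor $(n-1)/(n-3)$ in (\ref{eq:dec}) adds at most $C/n$. \qed

\subsection{Proof of Proposition \ref{prop:first}}

We may assume that every $\mu^{(l)}=0$. Let $K=p^{1/8}$ and $f(x)=\max\{-K,\min(x,K)\}$. One prime will mark quantities computed from the variables $f(W^{(l)})$, and two primes those computed from $W^{(l)}-f(W^{(l)})$. Both $f(x)$ and $x-f(x)$ are nondecreasing, so the corresponding distances add up to $|x-y|$. Consequently,
\[
Y_l=Y_l'+Y_l''.
\]
Write $\Lambda=\sum_l\sigma_l^2$, so that $p=O(\Lambda)$. By Lemma \ref{lem:basic}(i) and uniform integrability,
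\[
\max_l\sigma_l''\le8\max_l\E(|W^{(l)}|-K)_+\to0 .
\]
Hence $\Lambda''=o(\Lambda)$. Since $|\sigma_l-\sigma_l'|\le\sigma_l''$, we also get $\Lambda'/\Lambda\to1$. Moreover, $\sum_l\kappa_l'\le2pK^4=o(p^2)$. The truncated data therefore satisfy Assumption A1, and $D_n'\stackrel d\to N(0,1)$.

Both $\max_l\sigma_l$ and $\max_l\sigma_l'$ are at most $4K+o(1)=o(\sqrt\Lambda)$. It follows that $2S^2/\Lambda^2\to1$ and $2(S')^2/\Lambda^2\to1$. Next,
\[
SD_n-S'D_n'=\frac{\sqrt N}d\Big\{\sum_{l<m}(Y_l'')^\top PY_m+\sum_{l<m}(Y_l')^\top PY_m''\Big\}.
\]
The argument for (\ref{eq:var}) applies to each of the two sums. It bounds the second moment of this difference by $2(N/d)\Lambda''(\Lambda+\Lambda')=o(S^2)$. Thus $D_n\stackrel d\to N(0,1)$.

Finally, Section \ref{app:ratio} applied to the truncated data gives $\sum_ls_l'/\Lambda\stackrel p\to1$ and $\max_ls_l'/\Lambda\stackrel p\to0$. We have $|\sqrt{s_l}-\sqrt{s_l'}|\le\sqrt{s_l''}$ and $\E\sum_ls_l''=\Lambda''=o(\Lambda)$. By the triangle inequality, both limits hold for $s_l$ as well. Hence $2\hat S^2/\Lambda^2\stackrel p\to1$, which gives the other two conclusions. \qed

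\end{document}
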